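# Learning Finite Binary Sequences in Place

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An unknown sequence $w^*\in\{-1,1\}^n$ is to be identified from a stream of random vertices of the cube having non-negative inner product with it. Between examples the learner keeps only its current hypothesis and $r$ further bits. The best possible expected mistake bound and expected convergence time are determined, up to absolute constant factors, for every $r\ge0$. For $r=0$, where the Directed Drift algorithm makes exponentially many mistakes, they are $\Theta(n\log n\log\log n)$ and $\Theta(n\log^2n)$ respectively, and no learner attains both. Either can be made linear in $n$ if and only if $r=\Omega(n\log n)$. The upper bounds are attained by polynomial-time rules which need no clock and act only on mistakes. The lower bounds hold for arbitrary randomised, time-dependent rules.

## 1. A Problem in Time and Space

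Let $\mathbb B=\{-1,1\}$. A target binary perceptron $w^*\in\mathbb B^n$ generates examples $u^{(1)},u^{(2)},\dots$ which are independent and uniform on $\{u\in\mathbb B^n:\langle w^*,u\rangle\ge0\}$.

The state of a *learner with $r$ spare bits* at epoch $t$ consists of a hypothesis $w^{(t)}\in\mathbb B^n$ and a string in $\{0,1\}^r$. The next state is a possibly randomised function of the present state, of $u^{(t)}$, and of $t$. Computation within an update is not charged. A *mistake* is an epoch with $\langle w^{(t)},u^{(t)}\rangle<0$. Write $\mathcal M$ for the expected number of mistakes and $\mathcal T$ for the expected last epoch at which $w^{(t)}\ne w^*$, each for the worst target.

The case $r=0$ is the on-line model of Fang and Venkatesh [4]. They showed that Directed Drift [11] has $\mathcal M=\Omega(e^{0.139n})$, and obtained fast convergence by buffering $O(n\log n)$ examples. With unlimited memory, $1.45n$ examples suffice [6]. This leaves open whether slow learning is the price of minimal memory or the defect of one algorithm, and how much memory optimal speed requires.

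Kinzel and Urbanczik [5] argued that on-line learning is impossible when the state is confined to $\mathbb B^n$, and suggested that order $\sqrt n$ levels per weight are needed. Their argument averages over all targets having a given overlap with the hypothesis, so it does not cover a learner which knows where its errors are likely to be. Baldassi [1] gave a mean-field analysis of a rule with hidden integer weights which converges in time of order $n\sqrt{\log n}$. General connections between memory and learning are developed in [10].

The closest lower bounds concern other problems. Braverman, Garg and Woodruff [2] showed that accumulating weak evidence about a coin costs logarithmically many bits. Wu, Wang and Deng [13] proved that streaming estimation of a $d$-dimensional Gaussian mean to constant accuracy from $O(d)$ samples takes order $d\log d$ bits. Their proof uses Fisher information, which is unavailable here because the parameter is discrete and the likelihood is an indicator. Moreover, our learner can exploit examples near the boundary as it improves, and must end with every bit correct.

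Table 1 lists our results. Throughout, logarithms are natural, $n$ is large, $c$ and $C$ denote positive absolute constants, and
$$L=\log\Big(1+\frac n{r+1}\Big).$$

| Spare bits $r$ | Optimal $\mathcal M$ | Optimal $\mathcal T$ |
|---|---|---|
| $0$ | $n\log n\log\log n$ | $n\log^2n$ |
| $\Theta(n)$ | $n\log n$ | $n\log n$ |
| $\Omega(n\log n)$ | $n$ | $n$ |
| any $r\ge0$ | $n+n\log n\,\log(1+L)$ | $n+nL\log n$ |

Table 1: Each entry is both an upper bound (Theorem 1) and a lower bound (Theorem 2), up to absolute constant factors. No attempt is made to keep the constants small.

## 2. Learning in Place

Our algorithm changes state only after a mistake. We call such an update a *move*. As in the batch algorithms of [4], an example casts a *vote* $-w_iu_i$ for flipping component $i$. A Gaussian approximation to the following lemma appears in [1].

**Lemma 1** *A hypothesis at Hamming distance $k\ge1$ from $w^*$ makes a mistake with probability $\Theta(\sqrt{k/n})$. Given a mistake, the vote has mean at least $(2k)^{-1/2}$ at a wrong component and at most $1/(n-k)$ at a right one.*

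*Proof.* Let $A$ and $D$ be the sums of $w_i^*u_i$ over the right and the wrong components. They are independent for uniform $u$, and $u$ is a misclassified example exactly when $-D\le A<D$.

For $k\le n/2$ the atoms of $A$ are $O(n^{-1/2})$ and $\mathbb E|D|\le\sqrt k$. This gives the upper bound on the probability, which is trivial for larger $k$. For the lower bound, $D\ge\sqrt k/2$ with probability at least $c$, and then $A\in[-D,D)$ with probability at least $c\sqrt{k/n}$.

The probability that $-D\le A<D$ is non-decreasing in $D$ and vanishes for $D\le0$. By Khintchine's inequality, $\mathbb E[D\mid\text{mistake}]\ge\mathbb E[D\mid D>0]\ge\sqrt{k/2}$. Given $D$, the possible values of $A$ cancel in pairs, except perhaps $-D$, which is then the least likely of $D$ values. Hence $\mathbb E[-A\mid\text{mistake}]\le1$. Symmetry within each class of components completes the proof. ∎

The algorithm keeps its bookkeeping inside the hypothesis, in two ways.

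*Workspace.* The algorithm runs through a fixed list of moves. Each move has a workspace, consisting of the last $d$ components of $w$.

- The rightmost quarter holds the number of moves remaining, in a self-delimiting code of logarithmic length read from the right. This number determines all the loop variables below.
- Another quarter holds counters, as do the $r$ spare bits.
- A third quarter, the *dither*, is filled with fresh random signs before the wait for each mistake.

Shrinking a workspace as the answer grows is also the idea of the construction in [13].

*Hamming storage.* A word of length $2^j-1$ lies in the unit ball about exactly one Hamming codeword. Its position in this ball is a rewritable register of $j$ bits. However often the register is rewritten, the word differs from its original value in at most two places. This is the matrix embedding device of steganography [12].

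The subroutine $\mathrm{Test}(I,d,\lambda)$ uses a workspace of size $d$. It splits the index set $I$ into groups as large as the counter storage allows. For each group in turn it clears the counters, tallies votes for $\lceil C_0d\lambda\rceil$ moves, and flips the components whose average vote exceeds $1/(6\sqrt d)$. A *wrong verdict* is a component left incorrect by its test.

Put $d_i=\lceil2^{-i}n\rceil$ and $I_i=(n-d_i,\,n-d_{i+1}]$. Let $i_*$ be the last $i$ with $d_i\ge d_*$. Here $C_0$ and $d_*$ are large absolute constants.

**Algorithm P** (*Drift in place*). Given an integer $j_0\ge2$, the algorithm makes repeated passes through the following steps.

**P1.** [Initialise.] Set $j\leftarrow0$ and $J\leftarrow2j_0$.

**P2.** [Fill.] If $J>\frac12\log_2n$, go to P4. Otherwise run $\mathrm{Test}(I_i,d_{i+1},4J)$ for $i=j,\dots,J-1$.

**P3.** [Polish.] Set $j\leftarrow J/2$ and then $J\leftarrow2J$. Run $\mathrm{Test}([1,n-d_j],d_{2j},4J)$, using as additional counter storage $\lfloor d_{2j}/2\rfloor$ Hamming registers of $j$ bits placed in $(n-d_j,\,n-d_{2j}]$. Go to P2.

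**P4.** [Finish.] Run $\mathrm{Test}(I_i,d_{i+1},2\log d_{i+1})$ for $i=j,\dots,i_*-1$.

**P5.** [Guess.] At the next mistake toss a fair coin. On heads overwrite the last $d_{i_*}$ components with random signs. On tails restart at P1.

A wrong guess is simply read as some other state of the program. An invalid move count causes a restart at the next mistake, and counters wrap around, so every state has a successor. A correct hypothesis makes no mistakes and is never changed.

The intuition is that a Hamming register buys $j$ bits of memory for at most two errors. This lets each polishing step square the error rate at a cost of $O(n\log n)$ mistakes, and $O(\log\log n)$ squarings suffice.

**Theorem 1** *From any initial state, Algorithm P converges to $w^*$ with probability one. With $j_0=2$ it has $\mathcal M=O(n+n\log n\log(1+L))$. With $j_0=\lceil2\log_2(2+n/(r+1))\rceil$ it has $\mathcal T=O(n+nL\log n)$.*

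*Proof.* In P2 and P3 we have $d\ge\sqrt n$ and the program has polynomial length. In P4 only $O(d\log^2d)$ moves remain. So the move count and each counter take $O(\log d)$ bits, and they fit. The Hamming registers fit because $d_j>2^j(d_{2j}-1)$.

Suppose that throughout the tally for a group the distance $k$ to $w^*$ is at most $4d$, whatever the contents of the workspace. A wrong component then has conditional mean vote at least $(8d)^{-1/2}$. At a right component, $n-k-1$ is at least the number of correct dither signs, so its mean vote, averaged over the dither, is at most $C/d$. By Azuma's inequality each verdict is wrong with probability at most $e^{-\lambda}$. (If $w^*$ is hit prematurely, set the remaining votes to zero and count the pass as a success.)

Divide a pass begun at P1 into *phases*, a new one starting at each execution of P3. The last phase fails if it gives any wrong verdict. An earlier phase fails if it gives more than $d_J$.

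Until a failure occurs we have $k\le4d$. Indeed, in P3 the previous phase, the present phase, the Hamming registers and the workspace each contribute at most $d$ errors. In P2 and P4 there are at most $d$ errors before the last $d_i\le2d$ components.

By Markov's inequality, an earlier phase is the first to fail with probability at most $ne^{-4J}/d_J\le e^{-3J}$. For the last phase this probability is at most $1/n+\sum_{i\le i_*}1/d_i$. So with probability at least $1/2$ no phase fails, and then P5 produces $w^*$ with probability $2^{-d_{i_*}-1}\ge c$. A pass begun in an arbitrary state ends in convergence or a restart with probability at least $1/2$. The expected number of passes is therefore $O(1)$.

It remains to find the cost of a pass. By Lemma 1 and the dither, the expected wait for a move is $O(\sqrt{n/d})$, apart from an initial wait of $O(\sqrt n)$. Put $\Gamma=1+n\log n/(n+r)$. Each test in P2 or P4 has $O(\Gamma)$ groups and $\lambda=O(J)$. These tests cost $O(\Gamma n2^{-j/2}J)$ expected epochs in a phase, and $O(\Gamma nj_0)$ in all.

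Step P3 runs for $j=j_0,2j_0,4j_0,\dots$, with $d\asymp4^{-j}n$. It takes
$$O\Big(jd\Big(1+\frac{n\log n}{r+jd}\Big)\Big)$$
moves, each with an expected wait of $O(2^j)$. For $j_0=2$ the total number of moves is thus
$$O(\Gamma n)+O(n\log n)\sum_{j=2,4,8,\dots}\min\Big\{1,\frac{2^{-j}n}{r+1}\Big\}=O\big(n+n\log n\log(1+L)\big).$$
For the other choice of $j_0$, the expected time spent in P3 is $O\big(2^{-j_0/2}n(1+n\log n/(r+1))\big)=O(\Gamma n)$. Finally, $\Gamma nj_0=O(n+nL\log n)$. ∎

## 3. The Price of Memory

No rule does better.

**Theorem 2** *Every learner with $r$ spare bits has*
$$\mathcal M\ge c\big(n+n\log n\log(1+L)\big)\qquad\text{and}\qquad\mathcal T\ge c\big(n+nL\log n\big).$$

**Theorem 3** *Every learner with $r=0$ has*
$$\mathcal M\,\log\Big(2+\frac{\mathcal T}{n\log^2n}\Big)\ge cn\log^2n.$$

Thus, without spare bits, optimal time forces $\Omega(n\log^2n)$ mistakes, and an optimal mistake bound forces time $n\exp(\Omega(\log n/\log\log n))$.

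The rest of the paper proves these theorems. Write $\theta$ for the target, which will be random. We give an observer a copy of $\theta$ in which each sign is flipped with probability $p$. The observer's uncertainty is of order $np\log(1/p)$, and we show that when $r=0$ the learner's state removes it at a rate of only $O(p/\log n)$ per example.

The factor $p$ appears because the learner does not know which signs were flipped. The factor $1/\log n$ appears because its free memory must be shared among order $\log n$ time scales. Examples near the boundary would help, but the learner can recognise them only once it knows much of $\theta$, and by then little of its memory is free.

Fix a small absolute constant $\gamma>0$ and put
$$\delta=1/\lceil n^\gamma\rceil,\quad B=\delta^{-50},\quad\Lambda=\delta^{-6},\quad N=\Lambda B,\quad b=\delta^6\sqrt n.$$
A *block* is $B$ consecutive examples and a *window* is $\Lambda$ blocks. The symbol $\varepsilon$ stands for any quantity $O(\delta^{-C}n^{-c})$ whose exponents do not depend on $\gamma$. Only finitely many such bounds occur, and we take $\gamma$ so small that each is at most $\delta^{100}$ and $N\le n^{1/100}$.

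For $0<h\le n$ put $g(h)=\log(en/h)$ and $\kappa(h)=h/g(h)$. Then
$$y\,g(y)\le h/4\qquad\text{for }0<y\le\kappa(h)/30.\tag{1}$$

Let $U$ be the uniform law on $\mathbb B^n$. Given the target, the law of an example is at most $2U$, so $t$ examples carry at most $t$ nats about the target. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $\mathbb E[\,\cdot\,;\mathcal A]$ for expectation restricted to an event $\mathcal A$.

## 4. A Single Block

In this section $\theta$ has an arbitrary law on $\mathbb B^n$, and all estimates are uniform in that law.

Let $Z,W$ be finite random variables. Independently of $(\theta,Z,W)$, draw $\tau\in[0,1]$ with density $f$, and a set $R$ containing each index independently with probability $\tau$. Put $\mathcal C=(Z,\tau,R,\theta_R)$. Let $m,\Sigma$ be the mean and covariance of $\theta$ given $\mathcal C$, and let $m_W,\Sigma_W$ be those given $(\mathcal C,W)$. Put $\sigma^2=n-\|m\|^2$ and
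$$D=\sum_i\mathrm{KL}\big(\mathrm{law}(\theta_i\mid\mathcal C,W)\,\big\|\,\mathrm{law}(\theta_i\mid\mathcal C)\big).$$
Pinsker's inequality gives $\|m_W-m\|^2\le2D$. We need a form of the pinning lemma [8, 9].

**Lemma 2** *We have $\mathbb ED\le\|f\|_\infty I(\theta;W\mid Z)$, and both $\mathbb E\|\Sigma\|_F^2$ and $\mathbb E\|\Sigma_W\|_F^2$ are at most $2n\|f\|_\infty$. If $f(\tau)=2\tau$, then $\mathbb E[\tau D]\le2I(\theta;W\mid\mathcal C)$.*

*Proof.* Let $\psi(\tau)$ be $I(\theta;W\mid Z,R,\theta_R)$ at fixed $\tau$. Differentiating this polynomial and using the chain rule gives $\mathbb E[D\mid\tau]=-(1-\tau)\psi'(\tau)\le-\psi'(\tau)$. Since $\psi(1)=0$, integration gives the first claim, and integration by parts gives the last. For the covariances, apply the first claim with $\theta_j$ in place of $W$ and with $Z$ or $(Z,W)$ in place of $Z$. Then use $\mathrm{Cov}(\theta_i,\theta_j)^2\le\mathrm{Var}\,\mathbb E[\theta_i\mid\theta_j]$ and sum over $j$. ∎

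Next we show that projections of the posterior are nearly Gaussian, by the method of Diaconis and Freedman [3]. Let $\mathcal S=\{\sigma\ge\delta^4\sqrt n\}$. On $\mathcal S$, for $x\in\mathbb B^n$, let $\rho(x)$ be the Kolmogorov distance between $\mathcal N(0,\sigma^2)$ and the law of $\langle\theta-m,x\rangle$ given $(\mathcal C,W)$. Put
$$z(x)=\frac{\langle m,x\rangle}\sigma,\qquad\beta(x)=1-\frac{\Phi(z(x)-b/\sigma)}{\Phi(z(x))}.$$

**Lemma 3** *Suppose that $f\le\sqrt n$ and $I(\theta;W\mid Z)\le2N$.*

*(a) $\mathbb E\big|\|\theta-m\|^2-\sigma^2\big|\le Cn^{7/8}$.*

*(b) If $x\sim U$ is independent of $(\mathcal C,W)$, then $\mathbb E[\rho(x);\mathcal S]\le\varepsilon$.*

*(c) If $u$ is an example independent of $(\mathcal C,W)$ given $\theta$, then*
$$\mathbb E\big[\,|\mathbb P(\langle\theta,u\rangle\le b\mid\mathcal C,W,u)-\beta(u)|\,;\mathcal S\big]\le\varepsilon.$$

*Proof.* Put $\xi=\theta-m$. Then $\|\xi\|^2-\sigma^2=-2\langle m,\xi\rangle$ has second moment at most $4n\,\mathbb E\|\Sigma\|_F$, which gives (a).

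Let $\xi'$ be an independent copy of $\xi$ given $(\mathcal C,W)$. Then $\mathbb E|\langle\xi,\xi'\rangle|\le\mathbb E\|\Sigma_W\|_F+\mathbb E\|m_W-m\|^2\le Cn^{7/8}$. For $\|v\|_\infty\le2$ we have $|\prod_i\cos(tv_i)-e^{-t^2\|v\|^2/2}|\le Cnt^4$. Applying this to $\xi$ and to $\xi-\xi'$ after expanding the square gives
$$\mathbb E\Big|\mathbb E\big[e^{it\langle\xi,x\rangle}\mid\mathcal C,W,x\big]-e^{-t^2\sigma^2/2}\Big|^2\le C(t^2n^{7/8}+t^4n).$$
Esseen's smoothing inequality with cutoff $n^{-15/32}$ yields $\mathbb E[\rho(x);\mathcal S]\le C\delta^{-4}n^{-1/32}$.

For (c), let $F(x)$ and $F_b(x)$ be the probabilities, given $(\mathcal C,W)$, that $\langle\theta,x\rangle\ge0$ and that $\langle\theta,x\rangle>b$. The conditional probability in (c) is $1-F_b(u)/F(u)$. Given $(\mathcal C,W)$, the law of $u$ is at most $2FU$. Since $|F_b-(1-\beta)F|\le2\rho$, part (b) applies. ∎

From now on $X=(u_1,\dots,u_N)$ is a sequence of examples, $Y=(u_1,\dots,u_B)$, and $\chi_s=\mathbf 1\{\langle\theta,u_s\rangle\le b\}$. For the rest of this section assume that
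$$\max_w\mathbb P(\theta=w)\le e^{-h},\qquad\delta^2n\le h\le n,\tag{2}$$
and write $\kappa=\kappa(h)$. The next lemma limits how well the examples near the boundary can be singled out.

**Lemma 4** *If $a\in[0,\sqrt n]^B$ is a function of $X$, then*
$$\mathbb E\Big(\sum_{s\le B}a_s\chi_s\Big)^2\le\frac{CBb^2}{\sqrt{n\kappa}}\,\mathbb E\|a\|^2+\varepsilon n.$$

*Proof.* Take $Z$ constant and $\tau$ uniform on $[0,n^{-1/2}]$, with $(\tau,R)$ independent of $(\theta,X)$. Since $H(\theta_R\mid R)\le\sqrt n$, Markov's inequality and (2) show that the law of $\theta$ given $\mathcal C$ has entropy at least $h/2$, except with probability $\varepsilon$. By subadditivity and concavity this entropy is at most $(\sigma^2/2)\,g(\sigma^2/2)$. By (1) and Lemma 3(a), the event
$$\mathcal A=\{\sigma^2\ge\kappa/15,\ \|\theta-m\|^2\le2\sigma^2\}\subset\mathcal S$$
has probability at least $1-\varepsilon$.

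Fix $(\theta,\mathcal C)$ in $\mathcal A$. As $\varphi(z)/\Phi(z)\le Ce^{-z}$ and $b\le\sigma$, we have $\beta\le C(b/\sigma)e^{-z}$. Hence
$$\mathbb E[\beta(u_s)^2\mid\theta,\mathcal C]\le\frac{Cb^2}{\sigma^2}\,\mathbb E_{x\sim U}\big[e^{2\langle\theta-m,x\rangle/\sigma}e^{-2\langle\theta,x\rangle/\sigma};\ \langle\theta,x\rangle\ge0\big].$$
The first exponential tilts $U$ to a product law with means $o(1)$, and its normalising constant is at most $e^4$. Under that law the integer $\langle\theta,x\rangle$ has atoms $O(n^{-1/2})$. So the right side is at most $Cb^2/(\sigma\sqrt n)\le Cb^2/\sqrt{n\kappa}$. The examples are independent given $(\theta,\mathcal C)$, and $Bb^2/\sqrt{n\kappa}\ge\delta^{-38}$. By Chernoff's bound, except with probability $\varepsilon$,
$$\mathbf 1_{\mathcal A}\sum_s\beta(u_s)^2\le CBb^2/\sqrt{n\kappa}.\tag{3}$$

Put $\bar\chi_s=\mathbb E[\chi_s\mid\mathcal C,X,\chi_1,\dots,\chi_{s-1}]$ and split
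$$\chi_s=(\chi_s-\bar\chi_s)+(\bar\chi_s-\mathbf 1_{\mathcal A}\beta(u_s))+\mathbf 1_{\mathcal A}\beta(u_s).$$
The first terms are martingale differences given $X$, so their weighted sum has mean square at most $\mathbb E\|a\|^2$. The second terms have mean absolute value at most $\varepsilon$, by Lemma 3(c) with $W$ consisting of $\chi_1,\dots,\chi_{s-1}$ and all examples but $u_s$. They contribute $\varepsilon n$. The third terms are handled by Cauchy–Schwarz and (3). ∎

We now introduce the observer. Fix $p\in[\delta,1/4]$. Let $\zeta$ be $\theta$ with each sign flipped independently with probability $p$, let $\tau$ have density $2\tau$, and put
$$G=(\zeta,\tau,R,\theta_R).$$
The flips and $(\tau,R)$ are independent of each other, of the target and of all examples.

**Lemma 5** *If $V$ is a function of $X$ with at most $e^{n/\delta}$ values, then*
$$I(\theta;V\mid G)\le I(\theta;V\mid Y,G)+C\Big(\frac{pB}{\sqrt{n\kappa}}\,I(Y;V\mid\theta)\,I(\theta;Y,V\mid G)\Big)^{1/2}+CB\delta^2.$$

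*Proof.* Use the notation above with $\mathcal C=G$. Put $W_s=(V,u_1,\dots,u_{s-1})$, $m_s=m_{W_s}$ and $z_s=z(u_s)$. All sums over $s$ run from $1$ to $B$. By the chain rule and the independence of the examples given $\theta$,
$$I(\theta;V\mid G)-I(\theta;V\mid Y,G)\le\sum_s\big[I(\theta;u_s\mid G)-I(\theta;u_s\mid G,W_s)\big].\tag{4}$$

Define vectors $\mu_s,\nu_s\in[-1,1]^n$ by
$$\mu_{s,i}=\mathbb E[u_{s,i}\mid W_s,u_{s,1},\dots,u_{s,i-1}],\qquad\nu_{s,i}=\mathbb E[u_{s,i}\mid G,W_s,u_{s,1},\dots,u_{s,i-1}].$$
Note that $\mu_s$ is a function of $X$ alone. Pinsker's inequality and the chain rule give
$$\sum_s\mathbb E\|\mu_s\|^2\le\sum_s\mathbb E\|\nu_s\|^2\le2\big(Bn\log2-H(Y\mid V,\theta)\big)\le2I(Y;V\mid\theta)+2B\le\frac{4n}\delta.\tag{5}$$
Likewise, with $\iota_s=I(u_s;G\mid W_s)$,
$$\mathbb E\|\nu_s-\mu_s\|^2\le2\iota_s,\qquad\sum_s\iota_s\le I(X;G)\le N.\tag{6}$$
Put $\Delta_s=\langle m_s-m,\mu_s\rangle$, and for fixed $x$ let $F_s(x)=\mathbb P(\langle\theta,x\rangle\ge0\mid G,W_s)$.

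*Step 1: knowing $W_s$ shifts the margin by $\Delta_s$.* Draw $\theta'$ from the law of $\theta$ given $(G,W_s)$, conditionally independently of everything else.

Form $x$ from $u_s$ by a sequential coupling, as in Marton [7]: if $u_{s,i}=\operatorname{sgn}\nu_{s,i}$, flip this component with probability $|\nu_{s,i}|/(1+|\nu_{s,i}|)$. Then $x$ is uniform and independent of $(G,W_s,\theta')$. Given these variables, the components of $\eta=u_s-x-\nu_s$ are martingale differences with conditional variances at most $2|\nu_{s,i}|$. We have
$$\langle\theta',u_s\rangle=\langle m,u_s\rangle+\Delta_s+\langle\theta'-m,x\rangle+\mathcal E_s,\tag{7}$$
where
$$\mathcal E_s=\langle\theta'-m,\eta\rangle+\langle\theta'-m,\nu_s-\mu_s\rangle+\langle\theta'-m_s,\mu_s\rangle.$$

The first term of $\mathcal E_s$ has second moment at most $8\,\mathbb E\|\nu_s\|_1$. By (5) its mean absolute value, averaged over $s$, is at most $C\sqrt n(\delta B)^{-1/4}$.

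By conditional independence, (6) and Lemma 2, the second term has mean absolute value at most
$$\big(\mathbb E\|\Sigma_{W_s}\|_F+\mathbb E\|m_s-m\|^2\big)^{1/2}(2N)^{1/2}\le\varepsilon\sqrt n.$$

For the third term put $y=\theta'-\zeta/(1-2p)$. Since $\theta'-m_s=y-\mathbb E[y\mid G,W_s,u_s]$, its mean absolute value is at most $2\,\mathbb E|\langle y,\mu_s\rangle|$. The triple $(\theta',\zeta,W_s)$ has the law of $(\theta,\zeta,W_s)$. So, given $(\theta',W_s)$, the components of $y$ are independent, centred and bounded by $3$.

If $\zeta$ and $u_s$ were independent given $(\theta',W_s)$, then $\langle y,\mu_s\rangle/\|\mu_s\|$ would be sub-Gaussian with an absolute constant. Their conditional mutual information is at most $I(G,\theta';u_s\mid W_s)=\iota_s$. The Donsker–Varadhan inequality therefore gives $\mathbb E[\langle y,\mu_s\rangle^2/\|\mu_s\|^2]\le C(1+\iota_s)$, with $0/0=0$. By Cauchy–Schwarz, (5) and (6), the third term averages at most $C(\Lambda n/\delta B)^{1/2}$.

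Altogether $\sum_s\mathbb E|\mathcal E_s|\le CB\delta^{12}\sqrt n$. Now take the probability over $\theta'$ in (7), using Markov's inequality for the event $|\mathcal E_s|>\delta^8\sqrt n$ and Lemma 3(b) for $\langle\theta'-m,x\rangle$. On $\mathcal S$ we obtain
$$F_s(u_s)\le\Phi(z_s+\Delta_s/\sigma)+\omega_s,\qquad\omega_s\ge0,\qquad\sum_s\mathbb E[\omega_s;\mathcal S]\le CB\delta^4.\tag{8}$$

*Step 2: the shift matters only near the boundary.* We bound the summand in (4) separately for each value of $G$.

Off $\mathcal S$, let $F(x)=\mathbb P(\langle\theta,x\rangle\ge0\mid G)$. The first information is at most $2\,\mathbb E_U[-F\log F]\le2(\mathbb E_U[F(1-F)])^{1/2}$. Lemma 1, applied to two independent posterior samples, gives $\mathbb E_U[F(1-F)]\le C\sigma/\sqrt n$. So the summand is at most $C\delta^2$.

On $\mathcal S$, compare the law of an example with the law proportional to $(\Phi(z(x))+\delta^2)U(x)$, whose normalising constant is $\frac12+\delta^2$. This bounds the first information by $2\delta^2-\mathbb E[\log(\Phi(z_s)+\delta^2)\mid G]$. The second information is at least $-\mathbb E[\log F_s(u_s)\mid G]$, because $u_s$ confines $\theta$ to a set of conditional probability $F_s(u_s)$. By (8), the right side of (4) is at most
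$$CB\delta^2+\sum_s\mathbb E\Big[\log\frac{\Phi(z_s+\Delta_s/\sigma)+\delta^2}{\Phi(z_s)+\delta^2};\ \mathcal S\Big].$$

Put $\alpha=\varphi(z_s)/\Phi(z_s)$. The function $\log\Phi$ is concave and $\log(\Phi+\delta^2)$ is $\delta^{-2}$-Lipschitz, so the logarithm is at most $\min\{\alpha,\delta^{-2}\}|\Delta_s|/\sigma$. Concavity also gives $\beta(u_s)\ge1-e^{-\alpha b/\sigma}$. As $b/\sigma\le\delta^2$, the logarithm is at most $\min\{2\beta(u_s)|\Delta_s|/b,\ \delta^{-2}\}$.

Replacing $\beta(u_s)$ here by $\hat\chi_s=\mathbb E[\chi_s\mid G,X]$ costs at most $\delta^{-1}(2|\beta(u_s)-\hat\chi_s|\,|\Delta_s|/b)^{1/2}$. This has expectation $\varepsilon$ on $\mathcal S$, by Lemma 3(c) and the bound $\mathbb E|\Delta_s|\le2\sqrt{Nn}$ from Lemma 2. Since $\Delta_s$ is a function of $(G,X)$, the right side of (4) is at most
$$CB\delta^2+\frac2b\sum_s\mathbb E\big[\chi_s|\Delta_s|\big].\tag{9}$$

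*Step 3: the size of the shift.* Let $q_i$ and $q_i'$ be the probabilities that $\theta_i\ne\zeta_i$, given $G$ and given $(G,Y,V)$ respectively. Let $D=\sum_iD_i$ be as in Lemma 2 with $W=(Y,V)$. The inequality $D_i\ge(q_i'-q_i)^2/(2\max\{q_i,q_i'\})$ gives $|q_i'-q_i|\le\sqrt{2q_iD_i}+2D_i$. Hence, writing $\|v\|_q^2=\sum_iq_iv_i^2$,
$$|\langle m_{B+1}-m,v\rangle|\le3\sqrt D\,\|v\|_q+4D\qquad\text{for all }v\in[-1,1]^n.$$
Take the expectation given $(G,W_s)$ with $v$ fixed, and then put $v=\mu_s$. With $D_*=\max_s\mathbb E[\sqrt D\mid G,W_s]$ we get
$$\sum_s\mathbb E\big[\chi_s|\Delta_s|\big]\le3\,\mathbb E\Big[D_*\sum_s\chi_s\|\mu_s\|_q\Big]+8BN.\tag{10}$$
Doob's inequality and Lemma 2 give $\mathbb E[\tau D_*^2]\le8I(\theta;Y,V\mid G)$.

For fixed $v\in[-1,1]^n$, Jensen's inequality gives
$$\mathbb E\big[e^{\|v\|_q^2}\mid\tau\big]\le\mathbb E\exp\Big(\sum_iv_i^2\,\mathbf 1\{\theta_i\ne\zeta_i\}\Big)\le e^{2p\|v\|^2}.$$
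Given $G$, the law of $X$ is at most $2^NU^{\otimes N}$, and $\mu_s$ depends on $X$ alone. Thus $\mathbb E[\exp(\|\mu_s\|_q^2-2p\|\mu_s\|^2)\mid\tau]\le2^N$, and so
$$\mathbb E\big[\max_s(\|\mu_s\|_q^2-2p\|\mu_s\|^2)^+\mid\tau\big]\le2N.$$
Now $\mathbb E\tau^{-1}=2$, and $\tau$ is independent of $(\theta,X)$. Lemma 4 with $a_s=\|\mu_s\|$, together with (5), yields
$$\mathbb E\Big[\tau^{-1}\Big(\sum_s\chi_s\|\mu_s\|_q\Big)^2\Big]\le\frac{CpBb^2}{\sqrt{n\kappa}}\,I(Y;V\mid\theta)+\varepsilon n.$$
Apply Cauchy–Schwarz in (10) and substitute in (9). As $I(\theta;Y,V\mid G)\le N$, the remaining terms total $\varepsilon$. ∎

## 5. Many Blocks

In the next two lemmas the learner is deterministic, may depend on time, and has $r\le n\log n$. Charging the contents of memory to past inputs of different ages goes back to [2].

**Lemma 6** *Suppose that (2) holds with $h\ge2\delta^2n$. Start the learner in a fixed state, and let $M_k$ be its state after $k$ blocks. Then*
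$$I(\theta;M_\Lambda\mid G)\le\frac{CpB}{\sqrt{n\kappa(h)}\,\log n}\sum_{k=1}^\Lambda H(M_k\mid\theta)+CN\delta^2.$$

*Proof.* Let $Y_j$ be block $j$. Put $A(j,k)=I(\theta;M_k\mid M_j,G)$ and $i_{jk}=I(Y_j;M_k\mid M_{j-1},\theta)$. Given $\theta$ the states form a Markov chain. Hence $i_{jk}=H(M_k\mid M_{j-1},\theta)-H(M_k\mid M_j,\theta)$, and
$$\sum_{j\le k}i_{jk}=H(M_k\mid\theta).\tag{11}$$
The Markov property also gives $I(\theta;M_k\mid M_{j-1},Y_j,G)\le A(j,k)$.

Given $M_{j-1}=\mathsf m$, the atoms of $\theta$ are at most $e^{-h}2^NU(\mathsf m)/\mathbb P(M_{j-1}=\mathsf m)$, where $U(\mathsf m)$ is the probability of reaching $\mathsf m$ on uniform inputs. So (2) holds with $h/2$, except for states of total probability at most $2^Ne^{-h/2}$. For those states use the fact that a block carries at most $B$ nats. For the others apply Lemma 5 with $V=M_k$. Averaging by Cauchy–Schwarz,
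$$A(j-1,k)\le A(j,k)+x_{jk}\sqrt{B+A(j,k)}+CB\delta^2,\qquad x_{jk}^2=\frac{CpB\,i_{jk}}{\sqrt{n\kappa(h)}}.$$

Let $a$ be an integer with $\delta^{-2}\le a\le\delta^{-4}$, and let $k\ge a$. Put $\bar A=\max_{k-a\le j\le k}A(j,k)$ and $s_{ak}=\sum_{k-a<j\le k}x_{jk}$. Summing the recursion from $A(k,k)=0$ gives $\bar A\le s_{ak}\sqrt{B+\bar A}+CaB\delta^2$. Therefore
$$A(k-a,k)\le s_{ak}^2+CaB\delta^2.$$

We have $A(0,k)\le A(0,j)+A(j,k)$. Cut the window into stretches of $a$ blocks. The two end pieces cost at most $2aB\le2N\delta^2$. Averaging over the $a$ possible offsets,
$$A(0,\Lambda)\le\frac1a\sum_{k=a}^\Lambda s_{ak}^2+CN\delta^2.$$
Multiply by $1/a$ and sum over $a$. The weights total at least $c\log n$. Hardy's inequality gives $\sum_a(s_{ak}/a)^2\le4\sum_jx_{jk}^2$, and (11) completes the proof. ∎

Now let $\theta$ be uniform on $\mathbb B^n$, and let $S_t$ be the state after $t$ examples. Put
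$$h_t=-\log\mathbb P(\theta\mid S_t),\qquad\ell_v=\min\{n,\lceil h_{vN}\rceil\},\qquad g_v=g(\ell_v),\qquad\kappa_v=\kappa(\ell_v).$$
Call the run *alive at $v$* if $\ell_0,\dots,\ell_v$ all exceed $pn/12$. For $\ell_v>0$,
$$\frac{\ell_v}{\sqrt{n\kappa_v}}=g_v\sqrt{\kappa_v/n}=\sqrt{g_ve^{1-g_v}}\le1.\tag{12}$$

**Lemma 7** *If $KN\le n^{3/2}$ and the run is alive at $K$ with probability at most $1/2$, then*
$$n\log n\,\log\frac1p\le C\Big(1+\frac r{pn}\Big)N\sum_{v<K}\mathbb E\big[g_v\sqrt{\kappa_v/n}\,;\ \ell_v>pn/12\big].$$

*Proof.* Let $Z_v=(S_{vN},\ell_v)$ if the run is alive at $v$, and $Z_v=\theta$ otherwise. Then $Z_0$ is constant and $H(\theta\mid G)\ge\frac13np\log(1/p)$. The variable $-\log\mathbb P(\theta\mid G)$ depends only on the flips and on $R$, so it is independent of the run. By Gibbs' inequality, $H(\theta\mid Z_K,G)\le\frac12H(\theta\mid G)$.

To pass from a live $Z_v$ to $Z_{v+1}$, it is enough to reveal $S_{(v+1)N}$, then $\ell_{v+1}$, and then $\theta$ if the run has just died. At its death, which occurs at most once, the state leaves at most $e^{pn/12}$ candidates for $\theta$. Consequently
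$$\frac{np}{12}\log\frac1p\le\sum_{v<K}\Big[I(\theta;S_{(v+1)N}\mid Z_v,G)+\mathbb P(\text{alive at }v)\log(n+1)\Big].\tag{13}$$

Given $Z_v=(\mathsf m,\ell)$, the atoms of $\theta$ are at most $e^{1-\ell}\,\mathbb P(S_{vN}=\mathsf m)/\mathbb P(Z_v=(\mathsf m,\ell))$. This is at most $e^{-\ell/2}$, except for values of total probability at most $ne^{1-\delta n/24}$, which contribute $o(1)$ to (13). For the other values apply Lemma 6 with $h=\ell/2$.

By Gibbs' inequality, each entropy in that lemma is at most the expectation, given $Z_v$, of $-\log\mathbb P(S_t\mid\theta)$ for some $t\in[vN,(v+1)N]$. By Bayes' rule,
$$-\log\mathbb P(S_t\mid\theta)=h_t+\log\frac{2^{-n}}{\mathbb P(S_t)}\le\ell_v+r+O_{v,t},$$
where
$$O_{v,t}=(h_t-h_{vN})^++(h_{vN}-n)^++\log^+\frac{2^{-n-r}}{\mathbb P(S_t)}.$$

The last two terms each have mean at most $1$. For the first, bounding the law of the intervening examples by $2^{t-s}$ times the uniform law gives $\mathbb Ee^{h_s-h_t}\le2^{t-s}$ for $s\le t$. So $\mathbb E(h_s-h_t)^+\le N$ within a window, and
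$$\mathbb E(h_t-h_{vN})^+\le\mathbb Eh_{(v+1)N}-\mathbb Eh_{vN}+2N.$$
This telescopes, and $\mathbb Eh_{KN}\le h_0$, so $\sum_v\max_t\mathbb EO_{v,t}\le4KN$. On a live run $\sqrt{n\kappa_v}\ge\ell_v\ge\delta n/12$. The terms $O_{v,t}$ therefore contribute $O(pN\sqrt n/\delta)=o(pn)$ to (13). What remains is
$$cnp\log\frac1p\le N\sum_{v<K}\mathbb E\Big[\frac p{\log n}\cdot\frac{\ell_v+r}{\sqrt{n\kappa_v}}+\delta^2\,;\ \text{alive at }v\Big].$$
The first term in the bracket is at least $c\delta^{3/2}/\log n$, so it absorbs the second. Now use $r\le12r\ell_v/(pn)$ and (12). ∎

A similar sum bounds the number of mistakes from below. By (1), a Hamming ball of radius $\kappa(\ell)/30$ has at most $e^{\ell/4}$ points. Fix an epoch in window $v$, and again dominate the window's examples by uniform ones. The probability that $\ell_v=\ell$ and that the hypothesis is within $\kappa(\ell)/30$ of $\theta$ is then at most $2^Ne^{1-\ell}e^{\ell/4}$. By Lemma 1, for $KN\le n^{3/2}$,
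$$\mathcal M+1\ge cN\sum_{v<K}\mathbb E\big[\sqrt{\kappa_v/n}\,;\ \ell_v>\delta n/12\big].\tag{14}$$
This holds even when $\mathcal M$ is averaged over the uniform target.

*Proof of Theorem 2.* Take the target uniform. Fix the learner's random choices so that the mean number of mistakes and the mean convergence time are at most $3\mathcal M$ and $3\mathcal T$. It suffices to treat this deterministic learner, and we reuse $\mathcal M,\mathcal T$ for its means.

For $t\le n/4$, Hoeffding's inequality shows that the hypothesis is within $n/10$ of $\theta$ with probability at most $2^te^{-0.32n}=o(1)$. So $\mathcal T\ge\mathcal M\ge cn$ for every $r$. This settles the case $r>n\log n$. Assume now that $r\le n\log n$.

For the time bound we may suppose $\mathcal T\le n^{3/2}/4$. Take $K=\lceil3\mathcal T/N\rceil$. After $KN$ examples the hypothesis is wrong with probability at most $1/3$. It is right on a live run with probability at most $e^{1-pn/12}$. So Lemma 7 applies, and by (12),
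$$n\log n\,\log(1/p)\le C\big(1+r/(pn)\big)\mathcal T.$$
The choice $p=\min\{1/4,\max\{\delta,r/n\}\}$ gives $\mathcal T\ge cnL\log n$.

For the mistake bound take $K=\lfloor n^{3/2}/N\rfloor$. If for some $p\in[\delta,1/4]$ the run is alive at $K$ with probability above $1/2$, then (14) gives $\mathcal M\ge c\delta n^{3/2}$, which is more than enough. Otherwise Lemma 7 holds for every such $p$.

With $p=1/4$ only bounded $g_v$ appear in Lemma 7, and (14) gives $\mathcal M\ge cn\log n/(1+r/n)$. This suffices when $r\ge n/100$.

For smaller $r$ take $p=e^{-J}$, for each integer $J$ with $2\le J\le J_0=\log\min\{1/\delta,n/r\}$. Lemma 7 gives
$$Jn\log n\le CN\sum_{v<K}\mathbb E\big[g_v\mathbf 1\{g_v\le J+4\}\sqrt{\kappa_v/n}\,;\ \ell_v>\delta n/12\big].$$
Divide by $J^2$ and sum over $J$. Since $\sum_{J\ge\max\{2,\,g-4\}}g/J^2\le C$, inequality (14) yields $\mathcal M\ge cn\log n\log J_0$. As $J_0\ge\max\{4,cL\}$, this is the required bound. ∎

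*Proof of Theorem 3.* Fix the random choices as before. If $\mathcal T>n^{3/2}/4$, the claim follows from Theorem 2. Otherwise apply Lemma 7 with $p=\delta$ and $K=\lceil3\mathcal T/N\rceil$. For $y\ge1$, bound the terms with $g_v\le y$ by (14) and the others by (12). This gives
$$cn\log^2n\le y\,\mathcal M+\mathcal T\sqrt{ye^{1-y}}.$$
Take $y=C\log(2+\mathcal T/(n\log^2n))$ with $C$ so large that the last term is at most half the left side. ∎
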